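# Learning Function-Free Horn Expressions with Alternating Quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universally quantified function-free Horn expressions are learnable in polynomial time from equivalence and membership queries when the arity and the number of variables per clause are fixed. Khardon (1999a) asked whether this extends to alternating quantifiers. We show that it does not. Adding two known clauses of the form $\forall x\exists y\,e(x,y)$ to universal Horn clauses with two variables forces queries of total size $2^{\Omega(\sqrt{|P|})}$, where $P$ is the set of predicates and the target has size polynomial in $|P|$. The bound is for learning from finite interpretations and needs no complexity assumption. Hypotheses may use Horn clauses with any quantifier prefix, as well as disjunctive existential rules. For the prefix $\forall^*\exists^*$ and counter examples of polynomial size, the exponent is optimal up to a logarithmic factor. With arbitrary efficiently evaluable hypotheses, the problem is at least as hard as learning DNF. In contrast, for fixed arity and number of variables, polynomial time suffices if there is only one such known clause, or if every clause is purely universal or purely existential.

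**Keywords:** computational learning theory, Horn expressions, quantifier alternation, lower bounds, direct products

## 1. Introduction

We study how much quantification a first-order Horn expression can have while remaining exactly learnable in the sense of Angluin (1988). Propositional Horn expressions are learnable in polynomial time from equivalence and membership queries (Angluin, Frazier, & Pitt, 1992). Khardon (1999a) lifted this result to universally quantified function-free expressions. For fixed arity $a$ and a fixed number $k$ of variables per clause, his algorithm is polynomial in the number $|P|$ of predicates, the number $m$ of clauses, and the number $n$ of objects in a counter example. Later work allowed restricted use of function symbols (Khardon, 1999b; Arias & Khardon, 2002). Alternation of quantifiers is one of the questions with which the original paper ends.

There is some reason to expect a positive answer. The algorithm is built on direct products, and Horn sentences are preserved under products whatever their prefix (Horn, 1951). We show that the answer is nevertheless negative, already for the two clauses

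$$[\forall x\exists y\; e_0(x,y)]\;\wedge\;[\forall x\exists y\; e_1(x,y)]. \tag{1}$$

Our targets consist of (1) and $O(|P|^3)$ universal Horn clauses with at most two variables. The learner may be told all the clauses except for $O(\sqrt{|P|})$ universal clauses in a single variable. It still needs queries of total size $2^{\Omega(\sqrt{|P|})}$. This holds even if it is randomised, has unlimited time, can ask entailment membership queries, and uses hypotheses with arbitrary prefixes and disjunctive existential rules. The same bound holds for the prefix $\exists\forall\forall\forall$.

Three upper bounds show that the result is close to the best possible. For fixed $k$ and $a$, all $\forall^*\exists^*$ expressions are learnable with queries of total size $2^{O(\sqrt{|P|}\log(mn|P|))}$. With just one of the two clauses in (1), polynomial time suffices. It also suffices when universal and existential clauses are mixed but no clause alternates. Together these results classify the sets of prefix classes that contain $\forall^*$.

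Earlier lower bounds for first-order Horn expressions include VC-dimension bounds, which are polynomial for fixed $k$ and $a$ (Khardon, 1999a; Arias & Khardon, 2006a). There are also bounds for particular algorithms and for membership queries alone (Arias & Khardon, 2006b; Abouzied et al., 2013).

The closest results with both kinds of query come from description logic. Konev et al. (2018) show that $\mathcal{EL}$ ontologies are not learnable from entailment with queries of polynomial total size. Funk, Jung, and Lutz (2021) prove a related bound for concepts under $\mathcal{ELI}$ ontologies. Both hide a concept of unbounded depth. In prenex form this takes an unbounded number of variables, a regime in which Khardon's algorithm is itself exponential. Dalmau (1999) proves cryptographic hardness for Horn formulas with existentially quantified propositional variables, whose values the learner does not see. In our setting every witness is visible in the example.

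Our unknown clauses form a random read-once DNF. This part follows the lower bounds for learning DNF from equivalence queries alone (Angluin, 1990; Hellerstein & Raghavan, 2005). Those bounds fail for Horn targets once membership queries are allowed. Our main contribution is a Horn expression which, in the presence of (1), makes membership queries useless but leaves the teacher a supply of small counter examples.

Section 2 gives definitions and Section 3 explains the construction informally. Section 4 proves the lower bound and Section 5 extends it. Sections 6 and 7 contain the upper bounds, and Section 8 lists some remaining questions.

## 2. Preliminaries

### 2.1. Quantified Horn expressions

A signature $P$ is a finite set of predicates with arities between $1$ and $a$. There are no constants or function symbols. Interpretations are finite and non-empty, and implication and equivalence refer to such interpretations.

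A *quantified clause* is a sentence $Q_1x_1\cdots Q_jx_j\,(\beta\to h)$. Here each $Q_i$ is $\forall$ or $\exists$, the antecedent $\beta$ is a conjunction of atoms, and the consequent $h$ is an atom or False. Clauses written without a prefix are universal.

A *prefix class* is an alternating word in $\forall^*$ and $\exists^*$, where any block may be empty. For a set $\Pi$ of prefix classes, $\mathcal H^k_\Pi(P)$ is the set of conjunctions of quantified clauses that have at most $k$ variables and a prefix in some class of $\Pi$. We write $\alpha=|P|k^a$, which bounds the number of atoms over $k$ variables.

The lower bound allows a larger language for hypotheses.

**Definition 1.** A *rule* is a sentence $\forall\bar x\,(\beta\to\psi)$, where $\beta$ is a conjunction of atoms and $\psi$ is built from atoms, equalities and False using $\wedge$, $\vee$ and $\exists$. A hypothesis is *admissible* if it is a conjunction of rules and quantified clauses.

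Rules include universal non-Horn clauses, clauses with equalities in the consequent, and tuple-generating dependencies.

We use two standard facts. Universal Horn clauses are preserved under direct products and under restriction to a subset of the objects. A formula $\psi$ as in Definition 1 is preserved under *homomorphisms*, that is, maps that take true atoms to true atoms.

### 2.2. The learning model

Let $T$ be the target.

- A *membership query* (MQ) asks whether a given interpretation satisfies $T$.
- An *equivalence query* (EQ) presents a hypothesis $H$. The reply is "yes" if $H$ is equivalent to $T$, and otherwise an interpretation on which they differ. This counter example is *positive* if it satisfies $T$ and *negative* otherwise.
- An *entailment membership query* (EntMQ) presents a ground Horn clause over new constants and asks whether $T$ implies it.

The learner succeeds when an EQ is answered "yes". It is *polynomial* if at every stage its use of resources is polynomial in $|P|$, $m$ and the number $n$ of objects in the largest counter example so far.

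In the lower bound we charge only for part of the size of a query. The *cost* of an MQ is its number of objects, and the cost of an EntMQ is its number of constants. The cost of an EQ is the sum, over the conjuncts of $H$, of their numbers of variables. Each conjunct and each query counts at least $1$. In the upper bounds we count the full written size.

## 3. The idea of the construction

This section is informal. Khardon's algorithm combines two examples and keeps a few objects of their product. Under (1), the objects that it keeps need successors. For example, the product of a directed $2$-cycle and a directed $3$-cycle is a $6$-cycle, and no object of it can be dropped. We arrange that the successors which the learner must supply determine the answer to its query.

Each object carries a set of *options*, which are cells of an array with $d$ rows. An unknown clause is violated when the options avoid a secret set of cells. In the teacher's negative examples there is one option per row, and so few options always violate some unknown clause. Objects with many options almost never do. Products take unions of option sets. The learner would therefore like to ask about sets of intermediate size, where the answer depends on the secret.

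We prevent this by making an object with a small or intermediate set divide its options between its two successors. The successors then have to divide theirs, and so on. Some descendant ends up with at most one option per row, and the query is negative for a reason that the learner already knew.

The obligation to divide is triggered by guard predicates, which are implied by having few options. Successors do not inherit the guards. An object with many options may therefore satisfy the guards, divide once, and stop. This lets the teacher refute any short clause that covers many of its negative examples.

## 4. A lower bound

### 4.1. The target expressions

Let $d\ge4$, $q=20d$, $\Lambda=\{1,\dots,d\}\times\{1,\dots,q\}$ and $M=|\Lambda|=20d^2$. A set $W\subseteq\Lambda$ is *light* if $|W|\le M/8$ and *heavy* if $|W|\ge M/4$. The guards come from the next lemma, a form of the approximate counting argument of Ajtai (1983).

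**Lemma 1.** *There are families $\mathcal G_0,\dots,\mathcal G_M$, each of $O(M^2)$ non-empty subsets of $\Lambda$, with the following properties.*

1. *If $W$ is light, then every family has a member disjoint from $W$.*
2. *If $W$ is heavy, then some family has no member disjoint from $W$.*

**Proof:** Let $w=\lceil\log_{7/6}(8M)\rceil$ and $R=\lfloor(4/3)^w/2\rfloor$. Since $4/3<(7/6)^2$, we have $R=O(M^2)$. Give each family $R$ independent members, each formed from $w$ independent uniform elements of $\Lambda$.

For light $W$, a given family has no disjoint member with probability at most
$$\exp(-R(7/8)^w)\le\exp(-(7/6)^w/4)\le e^{-2M}.$$
For heavy $W$, a given family has a disjoint member with probability at most $R(3/4)^w\le1/2$. The lemma thus fails with probability at most $2^M(M+1)e^{-2M}+2^M2^{-M-1}<1$. □

Order $\Lambda$ in a single cycle, write $\lambda^+$ for the element after $\lambda$, and fix one element $\lambda^*$. For $\lambda=(i,v)$ let
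$$\mathit{cut}(\lambda,0)=\{(i,v)\},\qquad \mathit{cut}(\lambda,1)=\{(i,v'):v'\ne v\}.$$

The signature $P$ has the binary predicates $e_0,e_1$. Its unary predicates are $\mathit{no}_\lambda$ and $\mathit{at}_\lambda$ for $\lambda\in\Lambda$, the guards $g_0,\dots,g_M$, and $\mathit{fail}_0,\mathit{fail}_1,\mathit{dead}$. Thus $|P|=60d^2+6$. Abbreviate
$$\mathit{step}_{\lambda,b}(x,y)\;=\;\mathit{at}_\lambda(x)\wedge g_0(x)\wedge\dots\wedge g_M(x)\wedge e_b(x,y).$$

Let $U$ be the conjunction of the following universal clauses, for all $\lambda,\mu\in\Lambda$, $b\in\{0,1\}$ and $0\le u\le M$:

$$\textstyle\bigwedge_{\nu\in G}\mathit{no}_\nu(x)\to g_u(x)\qquad(G\in\mathcal G_u)\tag{2}$$
$$\mathit{fail}_0(x)\wedge\mathit{fail}_1(x)\to\mathit{dead}(x)\tag{3}$$
$$\mathit{step}_{\lambda,b}(x,y)\to\mathit{at}_{\lambda^+}(y)\tag{4}$$
$$\mathit{step}_{\lambda,b}(x,y)\to\mathit{no}_\mu(y)\qquad(\mu\in\mathit{cut}(\lambda,b))\tag{5}$$
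$$\mathit{step}_{\lambda,b}(x,y)\wedge\mathit{no}_\mu(x)\to\mathit{no}_\mu(y)\tag{6}$$
$$\mathit{step}_{\lambda,b}(x,y)\wedge\mathit{dead}(y)\to\mathit{fail}_b(x).\tag{7}$$

For a colouring $\sigma:\Lambda\to\{0,\dots,d\}$, the target $T_\sigma$ is the conjunction of (1), $U$ and the clauses

$$\mathit{at}_{\lambda^*}(x)\wedge\textstyle\bigwedge_{\mu:\sigma(\mu)=j}\mathit{no}_\mu(x)\to\mathit{dead}(x)\qquad(0\le j\le d).\tag{8}$$

It has $O(|P|^3)$ clauses, and only those in (8) depend on $\sigma$.

**Definition 2.** The *option set* of an object $x$ is $W(x)=\{\mu:\mathit{no}_\mu(x)\text{ is false}\}$. An object is *active* if it satisfies some $\mathit{at}_\lambda$ and is not dead. An interpretation is *serial* if it satisfies (1). It is *ordinary* if it is serial, satisfies $U$, and has no active object with a light option set.

### 4.2. Membership queries

Being ordinary does not depend on $\sigma$. The next two lemmas show that it almost determines whether $T_\sigma$ holds.

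**Lemma 2.** *For every $\sigma$, every model of $T_\sigma$ is ordinary.*

**Proof:** Suppose a model has an object $x$ that satisfies $\mathit{at}_\lambda$, is not dead, and has a light option set. By Lemma 1 and (2), $x$ satisfies all the guards. By (3), $\mathit{fail}_b(x)$ is false for some $b$. Let $y$ be an $e_b$-successor of $x$. By (7), $y$ is not dead. By (4)–(6), it satisfies $\mathit{at}_{\lambda^+}$ and
$$W(y)\subseteq W(x)\setminus\mathit{cut}(\lambda,b).$$

The same argument now applies to $y$. Repeat it at least $M$ times, stopping at an object $y^*$ that satisfies $\mathit{at}_{\lambda^*}$ and is not dead. For $v\ne v'$, the step with $\lambda=(i,v)$ excludes one of $(i,v)$ and $(i,v')$. So $W(y^*)$ has at most one element in each of the $d$ rows. One of the $d+1$ colours is therefore absent from $W(y^*)$, and $y^*$ falsifies (8). □

From now on $\sigma$ is chosen uniformly at random, and $\varepsilon=(d+1)e^{-2d}$.

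**Lemma 3.** *If $I$ is ordinary and its active objects have at most $r$ distinct option sets, then $\Pr[I\not\models T_\sigma]\le r\varepsilon$.*

**Proof:** Only (8) can fail. This requires some colour to be absent from the option set of an active object. Such a set has more than $M/8$ elements, so it misses a given colour with probability at most $\exp(-M/(8(d+1)))\le e^{-2d}$. □

For entailment queries we need a counter model with few option sets.

**Lemma 4.** *If a ground clause with $s$ constants is falsified in an ordinary interpretation, then it is falsified in one whose active objects have at most $s(2M+3)$ distinct option sets.*

**Proof:** Let $I$ be the given interpretation and $A$ the set of objects named by the constants. Choose an $e_b$-successor $f_b(x)$ for each $x$ and $b$. Call $x$ *dividing* if it is active and satisfies all the guards. For such $x$, use (3) to choose $b(x)$ with $\mathit{fail}_{b(x)}(x)$ false.

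Start with the restriction of $I$ to $A$. Add an object $\top$ that satisfies all unary predicates and is its own $e_0$- and $e_1$-successor. For each object $x$ of $I$, add a copy $x'$ with the unary atoms of $x$. Then add the following atoms.

- For $x\in A$ and both $b$, add $e_b(x,f_b(x)')$.
- If $x$ is dividing and $b=b(x)$, add $e_b(x',f_b(x)')$, $e_{1-b}(x',\top)$ and $\mathit{fail}_{1-b}(x')$.
- If $x$ is not dividing, add $e_0(x',\top)$ and $e_1(x',\top)$. If $x$ is dead, also add $\mathit{fail}_0(x')$ and $\mathit{fail}_1(x')$.

Clauses (2) and (3) still hold. Clauses (4)–(7) hold on the edges that come from edges of $I$. On an edge into $\top$ only (7) could fail, and we added its consequent whenever its antecedent could be true. Active objects have the option sets that they had in $I$. So the result is ordinary, and it falsifies the clause.

Both properties survive when we delete the copies that are not reachable from $A$. The remaining copies lie on at most $2s$ paths. By (6), the option sets along a path form a decreasing chain, which has at most $M+1$ distinct members. The total is at most $s+2s(M+1)$. □

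### 4.3. Equivalence queries

We first define the negative examples. For $z\in\{1,\dots,q\}^d$ let $V(z)=\{(i,z_i):1\le i\le d\}$. For each $\lambda$, exactly one of $\mathit{cut}(\lambda,0)$ and $\mathit{cut}(\lambda,1)$ is disjoint from $V(z)$. Let $b(z,\lambda)$ be its index.

The interpretation $B_z$ has objects $\Lambda\cup\{\top\}$. The object $\top$ satisfies all unary predicates and is its own $e_0$- and $e_1$-successor. For $\lambda\in\Lambda$ and $b=b(z,\lambda)$, the unary predicates true of $\lambda$ are $\mathit{at}_\lambda$, all the guards, $\mathit{fail}_{1-b}$, and $\mathit{no}_\mu$ for $\mu\notin V(z)$. Its $e_b$-successor is $\lambda^+$ and its $e_{1-b}$-successor is $\top$.

To deal with alternation in hypotheses we add some objects that satisfy no unary predicate. Let $K\ge1$ be a parameter. For $1\le j\le K$, the interpretation $J_j$ has objects $(l,*)$ for $0\le l<j$, and $(l,0),(l,1)$ for $j\le l\le K$. We call $l$ the *level*. The successors are as follows.

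- The $e_b$-successor of $(l,*)$ is $(l+1,*)$ if $l+1<j$, and $(j,b)$ otherwise.
- For $c\in\{0,1\}$, both successors of $(l,c)$ are $(\min(l+1,K),c)$.

Thus $J_j$ remembers the label of the $j$th edge of a path from $(0,*)$.

Let $I_z$ be the disjoint union of $B_z,J_1,\dots,J_K$. It has $O(M+K^2)$ objects. It is *functional*, meaning that each object has exactly one $e_b$-successor for each $b$. Inspection of (2)–(7) shows that $I_z\models U$. The objects in $\Lambda$ are active and have the light option set $V(z)$. By Lemma 2, $I_z$ falsifies every $T_\sigma$.

Call an interpretation *small* if it is functional, has at most $3K$ active objects, and has at most $3K$ more objects than $I_z$.

**Lemma 5.** *Let $\varphi$ be a rule with at most $r\le K$ universal variables. If $I_z$ falsifies $\varphi$ for more than $r(q/2)^d$ values of $z$, then some small ordinary interpretation falsifies $\varphi$.*

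**Proof:** Write $\varphi=\forall\bar x(\beta\to\psi)$ and let $Z$ be the set of these values. For $z\in Z$ choose a falsifying substitution $\theta_z$. For a variable $x$ in $\bar x$ let
$$Z_x=\{z\in Z:\theta_z(x)\ne\top\}.$$
As long as some $x$ has $0<|Z_x|\le(q/2)^d$, remove $Z_x$ from $Z$ and recompute these sets. This happens at most once for each variable. At the end $Z$ is non-empty, and every $Z_x$ is either empty or larger than $(q/2)^d$.

Put $\theta(x)=(\theta_z(x))_{z\in Z}$. Let $S$ be the restriction of the direct product of the $I_z$, $z\in Z$, to the objects $\theta(x)$. Then $S$ has at most $K$ objects, satisfies $U$, and satisfies $\beta$ under $\theta$. Each object has at most one $e_b$-successor. The only possible dead object is $(\top,\dots,\top)$, which has both successors.

Suppose $\theta(x)$ is active. Then $Z_x\neq\emptyset$, and there is a single $\lambda$ with $\theta_z(x)=\lambda$ for all $z\in Z_x$. The option set is $W=\bigcup_{z\in Z_x}V(z)$. If $W$ has $w_i$ elements in row $i$, then
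$$(|W|/d)^d\;\ge\;w_1\cdots w_d\;\ge\;|Z_x|\;>\;(q/2)^d .$$
Hence $|W|>M/2$.

We now supply the missing successors. Fix $z_0\in Z$ and let $\pi:S\to I_{z_0}$ be the projection. Add a *blank copy* of $I_{z_0}$, with the same edges and no unary atoms. Extend $\pi$ by mapping each blank object to its original. Suppose an object $s$ of $S$ has no $e_b$-successor, and let $o$ be the $e_b$-successor of $\pi(s)$.

- If $s$ is not active, then it satisfies no $\mathit{at}_\lambda$. Make the blank copy of $o$ its $e_b$-successor.
- If $s$ is active and satisfies $\mathit{at}_\lambda$, give it a new $e_b$-successor $y$ and put $\pi(y)=o$. The unary predicates true of $y$ are $\mathit{at}_{\lambda^+}$, the $\mathit{no}_\mu$ with $\mu\notin W(s)\setminus\mathit{cut}(\lambda,b)$, and the guards that (2) then requires. The successors of $y$ are the blank copies of the successors of $o$.

In the second case $|W(y)|>M/2-q\ge M/4$. By Lemma 1 some guard is false of $y$, so (4)–(7) hold vacuously on the edges leaving $y$. They hold on the edge from $s$ to $y$ by construction, since $y$ is not dead. All other new edges leave objects that satisfy no $\mathit{at}_\lambda$. Clauses (2) and (3) hold at the new objects. The result is therefore small and ordinary.

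Finally, $\pi$ is a homomorphism. It preserves edges by construction. The unary atoms of a new object $y$ are those required by (4)–(6) and (2), and they hold at $o$ because $I_{z_0}\models U$. So if $\psi$ were true under $\theta$, it would be true in $I_{z_0}$ under $\pi\circ\theta=\theta_{z_0}$. This contradicts the choice of $\theta_{z_0}$. □

**Lemma 6.** *Let $\varphi$ be a quantified clause with any prefix and at most $r\le K$ variables. If $I_z$ falsifies $\varphi$ for more than $r(q/2)^d$ values of $z$, then some small ordinary interpretation falsifies $\varphi$.*

**Proof:** The negation of $\varphi$ has the form $\bar Q(\beta\wedge\neg h)$. Fix one $I_z$ in which it is true.

Suppose first that $h$ is a binary atom. Make all unary atoms of $I_z$ true. The negation stays true, because unary predicates occur in it only positively. The new interpretation satisfies $U$, whose consequents are all unary, and it has no active objects. So it is small and ordinary.

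Now let $h$ be unary or False. Join two variables if they occur together in an atom of $\beta$, and consider the connected components. No literal involves two components. Hence $\neg\varphi$ is equivalent to a conjunction of sentences $\chi_C$, one for each component $C$, with the quantifiers in their original order. Call $C$ *universal* if $\chi_C$ has a universal quantifier.

Any substitution satisfying the atoms of $C$ maps all of $C$ into one connected part of $I_z$, and $I_z$ has at least two such parts. A universal variable must therefore come first in $\chi_C$. Otherwise it could be given a value outside the part that contains the value of the first variable. So for universal $C$ we have $\chi_C=\forall w\exists\bar y\,\gamma$. Taking $w$ in $J_1$ shows that $\gamma$ has no positive unary literal.

*Case 1: the literal $\neg h$ belongs to a universal component.* Delete all unary atoms of $I_z$ except those of $\top$. The sentences of the universal components stay true. The other components have only positive literals, and are satisfied by mapping all their variables to $\top$. The new interpretation is small and ordinary.

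*Case 2: otherwise.* For universal $C$, the formula $\gamma$ now consists of binary atoms. We claim that $\chi_C$ holds in every serial interpretation.

For each $j\le K$, choose a substitution satisfying $\gamma$ that maps $w$ to the object $(0,*)$ of $J_j$. Every variable of $C$ is within distance $K-1$ of $w$, so its value has level at most $K-1$. Each atom $e_b(y,y')$ of $\gamma$ therefore raises the level by exactly one. Since $C$ is connected, the level $l(y)$ of a variable does not depend on $j$.

Associate with $y$ the binary word of length $l(y)$ whose $j$th letter is the second coordinate of its value in $J_j$. The word of $w$ is empty. For each atom $e_b(y,y')$, the word of $y'$ is the word of $y$ followed by $b$. In any serial interpretation, choose successor functions and map each variable to the object reached from the value of $w$ along its word. This satisfies $\gamma$ and proves the claim.

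It follows that, on serial interpretations, $\varphi$ is equivalent to the universal clause obtained by deleting the universal components. That clause is a rule, and Lemma 5 applies to it. □

**Lemma 7.** *Let $H$ be an admissible hypothesis of cost less than $2^d$, with at most $K$ variables in each conjunct. Then either some $I_z$ satisfies $H$, or some small ordinary interpretation falsifies $H$.*

**Proof:** Suppose that all $q^d=2^d(q/2)^d$ interpretations $I_z$ falsify $H$. Then some conjunct, of cost $r$ say, is falsified by more than $r(q/2)^d$ of them. Apply Lemma 5 or Lemma 6. □

### 4.4. The bound

**Theorem 1.** *Let $d$ be sufficiently large. Consider any learner, possibly randomised, that uses MQ, EntMQ, and EQ with admissible hypotheses. There are a target $T_\sigma$ and a correct teacher for it such that the following hold with probability at least $1-2^{-d}$.*

1. *The learner does not succeed with total cost less than $2^d=2^{\Omega(\sqrt{|P|})}$.*
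2. *While the total cost is less than $2^d$, each counter example has $O(|P|+K^2)$ objects, where $K$ is the largest number of variables in a conjunct of the hypothesis presented.*

**Proof:** Define *standard replies*, which do not depend on $\sigma$, as follows.

- An MQ is answered "yes" exactly when the interpretation is ordinary.
- An EntMQ is answered "yes" exactly when no ordinary interpretation falsifies the clause.
- An EQ of cost less than $2^d$ is answered with the interpretation given by Lemma 7.

By Lemma 2, a "no" to an MQ, a "yes" to an EntMQ, and a counter example $I_z$ are correct for every $\sigma$. In the remaining cases, Lemmas 3 and 4 show that the standard reply to a query of cost $s$ is incorrect with probability at most $s(2M+3)\varepsilon$. For an EQ this uses the fact that there are at most $3K\le3s$ active objects.

Fix the random choices of the learner. Run it on the standard replies, stopping before the query that would bring the total cost to $2^d$ or more. This run does not depend on $\sigma$. The probability that one of its replies is incorrect is at most
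$$2^d(2M+3)(d+1)e^{-2d}.$$
Since $e^2>4$, this is at most $2^{-d}$ for large $d$.

By averaging, there is a $\sigma$ for which all these replies are correct with probability at least $1-2^{-d}$ over the choices of the learner. Let the teacher for $T_\sigma$ give the standard reply whenever it is defined and correct, and any correct reply otherwise. The standard reply to an EQ is never "yes", and the theorem follows. □

If $K$ is bounded by a polynomial in $|P|$ and $m$, the counter examples have polynomial size, so the learner is not polynomial. Without such a bound the cost is still at least $2^d$, but a hypothesis with very many variables may receive a correspondingly large counter example.

## 5. Extensions

### 5.1. The opposite alternation

Let $T'_\sigma$ be the conjunction of $U$ and the following clauses, for $0\le j\le d$:
$$\exists w\forall y_0\forall y_1\forall x\,\Big(e_0(w,y_0)\wedge e_1(w,y_1)\wedge\mathit{at}_{\lambda^*}(x)\wedge\textstyle\bigwedge_{\mu:\sigma(\mu)=j}\mathit{no}_\mu(x)\to\mathit{dead}(x)\Big).$$

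**Corollary 1.** *Theorem 1 also holds for the targets $T'_\sigma\in\mathcal H^4_{\{\exists^*\forall^*\}}(P)$.*

**Proof:** The new clause is false exactly when the interpretation is serial and the corresponding clause (8) is false. Hence $T'_\sigma$ agrees with $T_\sigma$ on serial interpretations, and with $U$ on all others.

Keep the standard replies to EQ, since all their counter examples are serial. Keep them also for serial MQ. Answer the other MQ, and all EntMQ, according to $U$. For EntMQ this is correct because adding an object that occurs in no atom turns any model of $U$ into a model of $T'_\sigma$. The rest of the proof is unchanged. □

### 5.2. Function symbols

Two unary function symbols can take the place of (1). In $T_\sigma$, delete (1) and the atoms $e_b(x,y)$, and substitute $f_b(x)$ for $y$ in (4)–(7). Each resulting clause is universal and has only unary predicates, one variable, and at most two distinct terms. Only (4)–(6) fail to be range restricted in the sense of Khardon (1999b).

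**Corollary 2.** *Consider learning these expressions from finite interpretations using EQ and MQ, with conjunctions of universal clauses as hypotheses. This requires queries of total size $2^{\Omega(\sqrt{|P|})}$, even if the hypotheses are not Horn and contain terms of any depth.*

**Proof:** Interpretations of the new signature correspond to functional interpretations of $P$. On these, a universal clause is equivalent to a rule that has one variable $x_t$ for each subterm $t$, and an atom $e_b(x_t,x_{f_b(t)})$ in its antecedent for each subterm $f_b(t)$. All standard counter examples are functional, so the proof of Theorem 1 applies. □

### 5.3. Arbitrary hypotheses

Without the guards, the construction gives a reduction that does not depend on the form of the hypotheses.

**Theorem 2.** *Suppose that conjunctions of (1) with universal Horn clauses in two variables, over predicates of arity at most two, are learnable in polynomial time from EQ and MQ, using any hypotheses that can be evaluated in polynomial time. Then so are DNF formulas.*

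**Proof:** Let $f$ be a DNF formula over $z_1,\dots,z_d$. Take $\Lambda=\{1,\dots,d\}\times\{0,1\}$ and omit the guards everywhere. Let $F$ consist of (1), (3)–(7), and the clauses
$$\mathit{no}_{(i,0)}(x)\wedge\mathit{no}_{(i,1)}(x)\to\mathit{dead}(x)\qquad(1\le i\le d).$$
Obtain $T_f$ from $F$ by adding one clause for each term of $f$. Its consequent is $\mathit{dead}(x)$. Its antecedent consists of $\mathit{at}_{\lambda^*}(x)$ and an atom $\mathit{no}_{(i,1-v)}(x)$ for each condition $z_i=v$ in the term.

Let $I\models F$, and suppose an object $x$ falsifies the clause of some term. The argument of Lemma 2, which now needs no assumption on the size of $W(x)$, leads to an object $y$ that satisfies $\mathit{at}_{\lambda^*}$ and is not dead. The set $W(y)\subseteq W(x)$ has at most one element in each row, and by the new clauses of $F$ it has exactly one. So $W(y)=V(z)$ for some $z$ that satisfies the term. Conversely, any such $y$ falsifies the clause of that term.

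An MQ can thus be answered by checking $F$ and asking at most one membership query to $f$ for each object.

Moreover, $B_z\not\models T_f$ exactly when $f(z)=1$. Given a hypothesis $H$, present the Boolean function that is $1$ on $z$ exactly when $B_z\not\models H$. Either it equals $f$ and we are done, or we receive some $z$ for which $B_z$ is a counter example to $H$. □

If one-way functions exist, membership queries do not help in predicting DNF (Angluin & Kharitonov, 1995). If local pseudorandom generators with polynomial stretch exist, DNF is not efficiently PAC learnable (Daniely & Vardi, 2021). Under the assumptions of these two papers, the algorithm supposed in Theorem 2 does not exist.

## 6. An upper bound

We show that the square root in Theorem 1 cannot be improved for $\forall^*\exists^*$. A square root also appears in the bounds for propositional DNF (Bshouty, 1996; Hellerstein et al., 2012), whose proofs likewise treat long and short terms separately. The next theorem bounds the queries only, and makes no claim about running time.

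**Theorem 3.** *For fixed $k$ and $a$, the class $\mathcal H^k_{\{\forall^*\exists^*\}}(P)$ is learnable from EQ alone, with hypotheses in the class and queries of total size $2^{O(\sqrt{|P|}\log(mn|P|))}$.*

**Proof:** We may assume that bounds $m,n\ge2$ are known. Otherwise we double them and restart whenever they prove too small.

Write each clause over $x_1,\dots,x_k$ as a pair $(\tau,B)$. Here $B$ is the set of atoms in its antecedent. The *type* $\tau=(u,h)$ gives its number $u$ of universal variables and its consequent $h$. There are at most $t=(k+1)(\alpha+1)$ types.

Given an interpretation $I$ and a type $\tau=(u,h)$, consider the substitutions for $x_1,\dots,x_u$ all of whose extensions make $h$ false. For each of them record the pair $(\tau,A)$, where $A$ is the set of atoms true under all its extensions. The recorded pairs form the *profile* of $I$. Then $I$ falsifies $(\tau,B)$ exactly when its profile contains some $(\tau,A)$ with $B\subseteq A$. The profile of a counter example has at most $tn^k$ pairs.

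Let $\mathcal V$ be the set of expressions in the class that have at most $m$ clauses and agree with the counter examples so far. Let $p(\tau,A)$ be the fraction of $\mathcal V$ that has a clause $(\tau,B)$ with $B\subseteq A$. Put
$$r=\lceil\sqrt\alpha\,\rceil,\qquad\delta=\frac1{2tn^k},\qquad\eta=\frac{\delta}{2(\alpha+1)^r}.$$

Say that $B'$ *extends* a triple $(\tau,A,B)$ if $B'\subseteq A$ and $|B'\setminus B|>r$. Call the triple *open* if at least a $\delta/2$ fraction of $\mathcal V$ has a clause $(\tau,B')$ such that $B'$ extends it. There are at most $t4^\alpha$ triples. Draw $s=\lfloor(2/\delta)\ln(t4^\alpha)\rfloor+1$ independent uniform members of $\mathcal V$. With positive probability, every open triple is extended by one of their antecedents. Fix such a pool of at most $sm$ antecedents.

The hypothesis $H$ consists of all clauses $(\tau,B)$ such that $p(\tau,B)\ge\eta$ and $B$ is a union of at most $r$ members of the pool and at most $r$ further atoms. It has at most $t(sm+1)^r(\alpha+1)^r$ clauses.

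We claim that if $p(\tau,A)\ge\delta$, then $H$ has a clause of type $\tau$ with antecedent contained in $A$. Start with $B=\emptyset$. While $(\tau,A,B)$ is open, add to $B$ a member of the pool that extends it. This happens at most $\alpha/r\le r$ times. At the end, more than a $\delta/2$ fraction of $\mathcal V$ has a clause $(\tau,B')$ with $B'\subseteq A$ and $|B'\setminus B|\le r$. The difference $B'\setminus B$ has at most $(\alpha+1)^r$ possible values. So some $D\subseteq A$ with $|D|\le r$ has $p(\tau,B\cup D)\ge\eta$, which proves the claim.

A positive counter example falsifies a clause of $H$, and so falsifies at least an $\eta$ fraction of $\mathcal V$. A negative counter example satisfies $H$. By the claim, every pair in its profile has $p<\delta$, so it satisfies at least half of $\mathcal V$. In both cases at least an $\eta$ fraction of $\mathcal V$ is removed.

Initially $\ln|\mathcal V|=O(m\alpha)$, so there are $O(m\alpha/\eta)$ queries. Both their number and their size are $(mn\alpha)^{O(\sqrt\alpha)}$. □

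## 7. Reductions to the propositional algorithm

We finally show that the lower bound needs both an alternation and the second clause of (1). The method adapts Section 7 of Khardon (1999a). We copy each counter example onto one of polynomially many fixed domains, and there run the algorithm of Angluin, Frazier, and Pitt (1992).

Identify an interpretation over a domain $\Delta$ with its set of true atoms. A *frame* for the target $T$ is a family $\mathcal K$ of interpretations over $\Delta$, closed under intersection, on which $T$ is equivalent to a set $\Gamma$ of ground Horn clauses. The learner does not know $\Gamma$.

For a frame, the learner keeps a list $s_1,s_2,\dots$ of negative members of $\mathcal K$. To *update* the list with a negative $x\in\mathcal K$, it uses MQ to find the first $s_i$ such that $s_i\cap x$ is negative and different from $s_i$. It replaces this $s_i$ by $s_i\cap x$. If there is no such $s_i$, it appends $x$.

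Call $x$ *fresh* if no clause of $\Gamma$ is falsified both by $x$ and by some $s_i\subseteq x$. The next lemma is the argument of Angluin, Frazier, and Pitt, included for completeness.

**Lemma 8.** *If all updates use fresh examples, there are at most $|\Gamma|(|P||\Delta|^a+1)$ updates.*

**Proof:** We maintain the following invariant: if $i<j$ and $s_j$ falsifies $c\in\Gamma$, then $s_i$ does not contain the antecedent of $c$.

Suppose that $x$ falsifies $c$ and $s_i$ contains its antecedent. Then $s_i\cap x$ falsifies $c$, and by freshness it differs from $s_i$. So the update takes place at a position $j\le i$.

A clause falsified by the new $s_j$ is falsified by $x$ or by the old $s_j$. In either case no earlier member contains its antecedent. A replacement only removes atoms from $s_j$, so the invariant is also kept for the later members.

Distinct members of the list thus falsify distinct clauses, and the list has length at most $|\Gamma|$. Each replacement removes at least one atom. □

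**Theorem 4.** *For fixed $k$ and $a$, each of the following classes is learnable in polynomial time from EQ and MQ, with hypotheses in the class:*

1. *conjunctions of one known clause $\forall x\exists y\,e(x,y)$ with an expression in $\mathcal H^k_{\{\forall^*\}}(P)$;*
2. *the class $\mathcal H^k_{\{\forall^*,\exists^*\}}(P)$.*

**Proof:** Each stored $s$ generates *candidates*. For every non-empty $A\subseteq\Delta$ with $|A|\le k$, take the atoms of $s$ over $A$ as the antecedent. Take any other atom over $A$, or False, as the consequent. Turn the objects into universal variables. The hypothesis $H$ contains all candidates of the stored interpretations that no positive counter example has falsified.

For a map $\rho$ from $\Delta$ to the objects of $I$, let $I^\rho$ be the interpretation over $\Delta$ in which an atom is true exactly when its image is true in $I$. From each negative counter example $I$ we shall obtain a negative $x=I^\rho$ in some frame, and update the list of that frame with it.

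We first check freshness for ground instances of universal clauses. Suppose that $x$ and some stored $s\subseteq x$ both falsify an instance $c$ of a universal clause $C$ of $T$. The candidate of $s$ formed from the objects and the consequent of $c$ is implied by $C$, so it is in $H$. But $I$ falsifies it under $\rho$, contradicting $I\models H$.

*Class 1.* Include the known clause in $H$. A *lasso* is a directed path with one more edge, from its last vertex to any of its vertices. We use one frame for each disjoint union $\Delta$ of $k$ lassos, each with at most $n$ vertices. There are at most $n^{2k}$ of these. The frame consists of the interpretations in which $e$ holds on all the edges of the lassos. The known clause holds throughout the frame, so $\Gamma$ can be taken to be the ground instances of the universal clauses.

A negative counter example $I$ satisfies the known clause. Choose an $e$-successor for each of its objects. Following successors from any $k$-tuple of objects gives $k$ lassos and a map $\rho$, with $I^\rho$ in the corresponding frame. If the tuple falsifies a universal clause of $T$, then $I^\rho$ is negative. So a negative $I^\rho$ is found with at most $n^k$ MQ, and it is fresh.

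*Class 2.* We use a single frame. For each atom $p$ over $x_1,\dots,x_k$, take two substitutions $\theta_p^+$ and $\theta_p^-$, each onto its own $k$ new objects. The domain $\Delta$ consists of all these objects and $k$ extra ones. Let $\mathcal K$ contain the interpretations such that, for every $p$:

- if some instance of $p$ is true, then $p\theta_p^+$ is true;
- if $p\theta_p^-$ is true, then every instance of $p$ is true.

These are Horn conditions, so $\mathcal K$ is closed under intersection. A clause $\exists\bar x(\bigwedge_ip_i\to h)$ is false exactly when all instances of every $p_i$ are true and no instance of $h$ is true. On $\mathcal K$ it is therefore equivalent to the ground clause $\bigwedge_ip_i\theta^-_{p_i}\to h\theta^+_h$, where a consequent False is left unchanged. These ground clauses and the instances of the universal clauses form $\Gamma$.

Each stored $s$ also generates existential candidates. Their antecedent is $\{p:p\theta_p^-\in s\}$. Their consequent is False or any $h$ with $h\theta_h^+\notin s$.

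Given a negative counter example $I$, choose $\rho$ so that $\rho\circ\theta_p^+$ satisfies $p$ whenever this is possible in $I$, and $\rho\circ\theta_p^-$ falsifies $p$ whenever this is possible. Then $I^\rho\in\mathcal K$, and it agrees with $I$ on all existential clauses over $x_1,\dots,x_k$. For one of the at most $n^k$ ways of mapping the extra objects, $x=I^\rho$ is negative. We find it with MQ.

Suppose that $x$ and some stored $s\subseteq x$ both falsify the ground clause of an existential clause $C$ of $T$. The existential candidate of $s$ with the consequent of $C$ contains the antecedent of $C$. It is thus implied by $C$ and belongs to $H$. It is false in $x$, and hence in $I$, a contradiction. So $x$ is fresh.

For both classes, Lemma 8 gives a polynomial bound on the number of negative counter examples, and so on the number of candidates ever generated. Each positive counter example permanently removes a candidate. For fixed $k$ and $a$, all steps take polynomial time. □

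**Corollary 3.** *Let $\Pi$ be a set of prefix classes containing $\forall^*$. The following are equivalent.*

1. *$\Pi\subseteq\{\forall^*,\exists^*\}$.*
2. *For all fixed $k$ and $a$, $\mathcal H^k_\Pi(P)$ is learnable in polynomial time from EQ and MQ, with hypotheses in the class.*
3. *For all fixed $k$ and $a$, $\mathcal H^k_\Pi(P)$ is learnable from EQ, MQ and EntMQ of polynomial total size, with admissible hypotheses whose number of variables per conjunct is polynomial in $|P|$ and $m$.*

**Proof:** The first statement implies the second by Theorem 4, or by Khardon (1999a) if $\Pi=\{\forall^*\}$. The second clearly implies the third. If the first fails, some class in $\Pi$ includes $\forall^*\exists^*$ or $\exists^*\forall^*$. Then the third fails by Theorem 1 or Corollary 1. □

## 8. Concluding remarks

The learnability of universal Horn expressions rests on two properties: models are closed under products, and objects can be deleted from them. We have shown that the first is not enough without the second. With admissible hypotheses, two known clauses $\forall x\exists y\,e_b(x,y)$ raise the total size of the queries from polynomial to $2^{\Omega(\sqrt{|P|})}$. When the target and the counter examples have polynomial size, equivalence queries alone achieve this up to a logarithmic factor in the exponent.

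Some questions remain. Theorem 3 does not cover $\exists^*\forall^*$ or longer prefixes, for which a larger exponent may be necessary. Theorem 1 does not cover hypotheses in which an alternating prefix governs a whole conjunction of Horn clauses; for those we have only the reduction of Theorem 2. Finally, ground clauses cannot distinguish (1) from the empty expression. Learning with ground clauses as counter examples therefore needs a weaker notion of success, and we have not studied that model.
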